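# Testing for Displacement in Latent Dual Networks: A Sharp Boundary at $|\rho_2|=\rho_1^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel network model with reinforcing intensity $\rho_1>0$ and displacement intensity $\rho_2<0$ can fit data from an economy in which every interaction is reinforcing. This paper determines when that explanation can be ruled out without knowing the network. Unit-level shifters are bounded and independent. The alternatives are sparse, row-normalised dual networks with $\rho_1+|\rho_2|<1$, no dominant units and weakly dependent errors. If $|\rho_2|>\rho_1^2$, a number of periods that does not grow with the number of units $N$ suffices. The test controls size in finite samples under every reinforcing system whose social multiplier obeys a given bound, however nonlinear, heterogeneous or time-varying. If $|\rho_2|\le\rho_1^2$, some dual networks generate exactly the same data as a game of strategic complements with a unique equilibrium, so no panel length suffices. In that region, restricting the null to fixed, sparse linear networks makes the worst-case panel length of order $\log N$.

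## 1. Introduction

Whether agents imitate or crowd out one another determines how a shock or a subsidy spreads. To let the data decide, Juodis, Kapetanios and Sarafidis (2026), henceforth JKS, propose the dual-network model

$$
y_{i,t}=\eta_i+\beta_ix_{i,t}+\rho_1\sum_{j\ne i}w_{1,i,j}y_{j,t}+\rho_2\sum_{j\ne i}w_{2,i,j}y_{j,t}+\varepsilon_{i,t},\qquad i\le N,\ t\le T. \tag{1}
$$

The matrices $W_1$ and $W_2$ are unknown, non-negative and disjointly supported, and $\rho_1>0>\rho_2$. JKS recover the links by instrumental-variable (IV) screening when $T/\log N\to\infty$, and assign each link to a channel by its sign. They conclude that both channels operate in corporate leverage decisions.

A negative IV coefficient need not reflect displacement, however. Place three units on a ring with cyclic shift matrix $P$, and give them unit slopes and independent standardised shifters. In each period one of the three links, chosen at random, is active with weight $3\theta\in(0,1)$. No unit ever reacts negatively to another. Yet $\operatorname{Cov}(y_t,x_t)=I+\theta P$, and

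$$
(I-\theta P+\theta^2P^2)(I+\theta P)=(1+\theta^3)I.
$$

Every IV moment condition that is linear in the shifters therefore holds in Eq. (1) with $\rho_1=\theta$ and $\rho_2=-\theta^2$. The question is how much displacement can be produced in this way, and how much data is needed to establish displacement that is real.

*The present paper* answers both questions. Shifters are taken to be bounded and independent. The alternatives are sparse, row-normalised dual networks with $\rho_1+|\rho_2|<1$, no dominant units and weakly dependent errors. The worst-case number of periods needed to reject pure reinforcement is then as follows.

| Null hypothesis | $\lvert\rho_2\rvert>\rho_1^2$ | $\lvert\rho_2\rvert\le\rho_1^2$ |
|---|---|---|
| Fixed, sparse linear network with non-negative links | bounded in $N$ | of order $\log N$ |
| Any reinforcing system with a bounded multiplier | bounded in $N$ | infinite |

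Three findings produce this table. First, displacement in excess of $\rho_1^2$ must appear as negative entries of the reduced form, whatever the topology. Second, the total of these entries can be estimated without locating them, with an error that does not grow with $N$. Third, on and below the boundary there are dual networks that a nonlinear reinforcing game reproduces exactly. There are also dual networks that a linear reinforcing network mimics for $c\log N$ periods.

The starting point is a footnote of JKS, which shows that a two-step reinforcing path can mask a negative link. Their work belongs to a literature on recovering fixed linear networks that includes Manresa (2016) and de Paula, Rasul and Souza (2025). Closest on the testing side are Boot and Juodis (2026), who test for peer effects in short panels without identifying the network. The null here already permits unknown peer effects and restricts their sign. Echenique and Komunjer (2009) and de Paula and Tang (2012) test for complementarity or interaction signs in low-dimensional models. Masten (2018) studies random coefficients in simultaneous equations, and the ring example is a network analogue of the contamination bias of Goldsmith-Pinkham, Hull and Kolesár (2024).

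It is classical that $(I-A)^{-1}$ can be non-negative when $A$ is not; see Bouchon (2007) for sufficient conditions and Johnson and Smith (2011) for background. I know of no earlier statement of the boundary $|\rho_2|=\rho_1^2$, or of an earlier test of pure reinforcement on an unknown network that needs only a bounded number of periods.

Section 2 describes the hypotheses and the test. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. Proofs are in Appendix A.

## 2. Model and testing

### 2.1 Network representation

Write Eq. (1) as

$$
y_t=\eta+Ay_t+\operatorname{diag}(\beta)x_t+\varepsilon_t, \tag{2}
$$

where $A$ has a zero diagonal. The multiplier is $G=(I-A)^{-1}$ and the reduced form is $\Pi=G\operatorname{diag}(\beta)$. Call $A$ a *dual network* if $A=\rho_1W_1+\rho_2W_2$, where $W_1$ and $W_2$ are row-stochastic with disjoint supports.

Inequalities between matrices are entrywise. The positive and negative parts of $M$ are $M^+,M^-\ge0$, and $|M|=M^++M^-$. The largest absolute row sum is $\|M\|_\infty$ and the spectral norm is $\|M\|$.

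### 2.2 Reinforcing systems

A general *system* is $y_t=F_t(x_t)$, where $F_t:[-R,R]^N\to\mathbb R^N$ is a random map. It absorbs the errors, the current network and any dependence on the past. For two-valued shifters, extend $F_t$ to the box multilinearly.

Let $\lambda_{t,i,j}$ be the supremum of the absolute change in the $i$th coordinate of $F_t$ when only $x_j$ changes. The system is *reinforcing* if, almost surely, every $F_t$ is non-decreasing in every argument and

$$
N^{-1}\sum_{i,j}\lambda_{t,i,j}\le L. \tag{3}
$$

Thus $L$ bounds the average social multiplier. Denote this class by $\mathcal R$.

The leading example is a game

$$
y_{i,t}=f_{i,t}(y_{-i,t},x_{i,t}), \tag{4}
$$

with random best responses that are non-decreasing in all arguments. With compact action intervals, its least and greatest equilibria are non-decreasing in $x_t$ (Milgrom and Roberts, 1990). Choi (2017) uses such monotonicity as a maintained assumption in network experiments. Here it is the hypothesis under test.

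For a system that is identically distributed over time, put $\Pi=\operatorname{Cov}(y_t,x_t)$. Under the assumptions below, this agrees with Section 2.1. Define *gross displacement* by

$$
D=N^{-1}\sum_{i,j}\Pi_{i,j}^-.
$$

With independent shifters, reinforcement implies $\Pi\ge0$, and hence $D=0$.

### 2.3 The testing algorithm

For $T\ge4$, set $m=\min\{\lfloor T/4\rfloor,N\}$ and $h=m^{-1/4}$. For $s\le2m$, let $z_s$ be $y_{2s}-y_{2s-1}$ minus its cross-sectional mean. This removes arbitrary additive unit and period effects. Let $\chi$ truncate a number to $[-\sqrt N/h,\sqrt N/h]$.

**Algorithm 1 (test of pure reinforcement at level $p$).**

1. Compute $\widehat\Pi_{i,j}=m^{-1}\sum_{s\le m}z_{i,s}x_{j,2s}$.
2. For each $j$, let $I_j$ contain the $\lfloor hN\rfloor$ units with the smallest $\widehat\Pi_{i,j}$, breaking ties by index.
3. On the remaining periods, compute
$$
\widehat D=-\frac1{mN}\sum_{s=m+1}^{2m}\sum_{j=1}^Nx_{j,2s}\,\chi\Big(\sum_{i\in I_j}z_{i,s}\Big).
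$$
4. Reject if $\widehat D>RLh+\sqrt{(h^{-2}+L^2)/(pm)}$.

In a large sparse network, almost every member of $I_j$ is a false discovery. This is harmless because the noise from $N^2$ pairs is of order $N/\sqrt m$, while the signal is of order $N$. The same balance removes logarithmic factors from functional estimation when sparsity equals the square root of the dimension (Collier, Comminges and Tsybakov, 2017).

## 3. Theoretical Results

### 3.1 Assumptions

**Assumption 1.** The $x_{i,t}$ are i.i.d. across units and periods, with mean zero, variance one and $|x_{i,t}|\le R$. The vector $x_t$ is independent of $(F_1,\dots,F_t,x_1,\dots,x_{t-1})$.

This assumption is maintained throughout, and the law of the shifters is held fixed.

**Assumption 2.** Eq. (2) holds and, for constants $d\ge2$ and $K>1$:

1. each row of $A$ has at most $d$ nonzero entries, and $\|A\|_\infty\le\tau:=1-1/K$;
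2. the column sums of $(I-|A|)^{-1}$ are at most $K$;
3. $1/K\le\beta_i\le K$ for all $i$;
4. the $\varepsilon_t$ are i.i.d. over time, centred and independent of the shifters, with $\|\operatorname{Var}(\varepsilon_t)\|\le K$.

Part 2 excludes dominant units. No minimum link strength or proxy-dominance condition is imposed.

Let $\mathcal D$ contain the models satisfying Assumption 2 whose matrix is a dual network with the given $(\rho_1,\rho_2)$. Let $\mathcal R_{\rm lin}$ contain those satisfying Assumption 2 with $A\ge0$. In a linear model $\lambda_{t,i,j}=2R|\Pi_{i,j}|$, so $\mathcal R_{\rm lin}\subset\mathcal R$ when $L\ge2RK^2$.

### 3.2 The Testing Boundary

Fix $p\in(0,1/2)$. For a null class $\mathcal H$, let $T^*(\mathcal H)$ be the smallest $T$ at which some test rejects with probability at most $p$ throughout $\mathcal H$ and at least $1-p$ throughout $\mathcal D$. Set $T^*(\mathcal H)=\infty$ if there is no such $T$.

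**Theorem 3.1.** *Let Assumption 1 hold, and fix $\rho_1>0>\rho_2$ with $\rho_1+|\rho_2|<1$. There is $K_0(\rho_1,\rho_2,R)$ such that, for fixed $d\ge2$, $K\ge K_0$ and $L\ge2RK^2$, the following hold with positive constants $c,C$ that do not depend on $N$.*

*(i) If $|\rho_2|>\rho_1^2$, then for all large $N$,*
$$
T^*(\mathcal R_{\rm lin})\le T^*(\mathcal R)\le C,
$$
*and Algorithm 1 attains this bound.*

*(ii) If $|\rho_2|\le\rho_1^2$, then for all large $N$ divisible by three,*
$$
c\log N\le T^*(\mathcal R_{\rm lin})\le C\log N,\qquad T^*(\mathcal R)=\infty.
$$
*The last equality persists if $\mathcal R$ is restricted to games of the form (4) with non-decreasing best responses and a unique equilibrium.*

The same curve therefore settles identification and sample size. Above it, a bounded panel establishes displacement without assuming linearity under the null. On or below it, a uniform guarantee requires a restriction beyond monotonicity. Even linearity then leaves a panel requirement that grows with $N$.

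### 3.3 From Negative Links to Negative Multipliers

The boundary comes from an inequality that needs neither sparsity nor row normalisation.

**Theorem 3.2.** *Suppose that $A$ has a zero diagonal, $\|A^+\|_\infty<1$, and $G=(I-A)^{-1}$ exists with a positive diagonal. Put $Q=(I-A^+)^{-1}$ and $b_i^-=\sum_jG_{i,j}^-/G_{j,j}$. Then*

$$
Q\big\{A^--(A^+)^2\big\}\mathbf 1\le Q(I+A^-)b^-. \tag{5}
$$

*In particular, if such an $A$ is a dual network and $G\ge0$, then $|\rho_2|\le\rho_1^2$. Every model in $\mathcal D$ satisfies*

$$
D\ge\frac{|\rho_2|-\rho_1^2}{2K^2}. \tag{6}
$$

Reinforcing paths of length at least two have total weight $\rho_1^2/(1-\rho_1)$. The theorem shows that together they can conceal at most $\rho_1^2$.

The bound is attained. Let the *triangle network* consist of $N/3$ disjoint blocks $\rho_1P+\rho_2P^2$, where $(Pv)_i=v_{i+1}$ with indices modulo three. By Lemma A.4, its multiplier is non-negative whenever $|\rho_2|\le\rho_1^2$ and $\rho_1+|\rho_2|<1$.

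### 3.4 Size and Consistency

**Theorem 3.3.** *Let Assumption 1 hold and $T\ge4$.*

*(i) Under every reinforcing system, Algorithm 1 rejects with probability at most $p$.*

*(ii) Suppose instead that the $F_t$ are i.i.d., $\max_j\sum_i\lambda_{t,i,j}\le L'$ almost surely, and $\|\operatorname{Var}(y_t)\|\le L'$. Then*

$$
\mathrm E|\widehat D-D|\le Ch+N^{-1}\sum_{i,j}|\Pi_{i,j}|\,\mathbf 1\{|\Pi_{i,j}|\le3h\}, \tag{7}
$$

*where $C$ depends only on $R$ and $L'$.*

Part (i) allows common factors, heavy tails, dominant units and networks that rewire in response to past outcomes. Part (ii) does not assume linearity. Under Assumption 2, the right side of Eq. (7) vanishes whenever $\min\{N,T\}\to\infty$, however slowly $T$ grows.

### 3.5 Observational Equivalence

**Theorem 3.4.** *Let Assumptions 1 and 2 hold. Suppose either that $x_{i,t}=\pm1$, or that $\varepsilon_t=\operatorname{diag}(\beta)e_t+\varepsilon_t'$, where the $e_{i,t}$ are i.i.d. uniform on $[-R,R]$ and independent of the i.i.d. sequence $\varepsilon_t'$. In each case below, some game of the form (4) has a unique equilibrium and generates the same joint law of outcomes and shifters as Eq. (2). Its best responses are independent of the shifters as random functions, and are non-decreasing in the own shifter.*

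*(i) If $\Pi_{i,i}>\sum_{j\ne i}|\Pi_{i,j}|$ for all $i$, the game can be chosen so that unit $i$'s response to $y_j$ is non-decreasing, constant or non-increasing according as $\Pi_{i,j}$ is positive, zero or negative.*

*(ii) For the triangle network with a common slope and $|\rho_2|\le\rho_1^2$, the game can be chosen so that all responses are non-decreasing.*

The condition in part (i) holds, for example, if slopes are equal and $\|A\|_\infty<1/2$. Under the conditions of that part, a given network is compatible with strategic complementarity if and only if $\Pi\ge0$. Where a structural coefficient and its reduced-form counterpart have opposite signs, the data alone do not favour the structural sign.

## 4. Extensions and discussions

### 4.1 Unobserved Units

The shifters of unobserved units can be absorbed into $F_t$. Theorem 3.3 therefore applies to a subset of units, with its conditions and $D$ evaluated on that subset. Suppose a model in $\mathcal D$ is sampled independently at a fixed rate $f$. Bounded row and column sums and Chebyshev's inequality show that gross displacement in the sample is $fD+o_p(1)$. Above the boundary, a bounded number of periods still suffices.

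### 4.2 Scope of the Theory

Theorem 3.1(ii) is a worst-case statement. A network below the boundary may have $D$ bounded away from zero, in which case Algorithm 1 detects it.

Concealment is nevertheless not confined to triangles. Let $W$ be row-stochastic, with $W$ and $W^2$ having zero diagonals and disjoint supports. If $|\rho_2|\le\rho_1^2/4$, then $I-\rho_1W-\rho_2W^2=(I-aW)(I-bW)$ for some $a,b\in(0,1)$. The multiplier is then non-negative.

The results require independent shifters, as in repeated randomised interventions. Boundedness of the shifters is used in Theorem 3.4. Power is not established under dominant units or pervasive factors with heterogeneous loadings. The constants are conservative, and no numerical performance is claimed.

JKS report intensities of $0.715$ and $-0.606$, while $0.715^2\approx0.511$. The margin is smaller than the reported standard error of $0.117$ on the second estimate. This comparison is only indicative: the estimates average heterogeneous rows, their absolute values sum to more than one, and the covariates are not randomised.

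## 5. Concluding Remarks

Under the stated conditions, a purely reinforcing economy can produce apparent displacement as large as the square of the reinforcing intensity, and no larger. Displacement beyond that level can be established without recovering any link, from a panel whose length does not depend on the size of the network. When linearity and a fixed network are in doubt, the benchmark for $|\rho_2|$ is therefore $\rho_1^2$ rather than zero.

## References

Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO 2019*.

Boot, T. and Juodis, A. (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Bouchon, F. (2007). Monotonicity of some perturbations of irreducibly diagonally dominant M-matrices. *Numerische Mathematik*, 105.

Choi, D. (2017). Estimation of monotone treatment effects in network experiments. *Journal of the American Statistical Association*, 112.

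Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45.

de Paula, Á., Rasul, I. and Souza, P. C. L. (2025). Identifying network ties from panel data: Theory and an application to tax competition. *Review of Economic Studies*, 92.

de Paula, Á. and Tang, X. (2012). Inference of signs of interaction effects in simultaneous games with incomplete information. *Econometrica*, 80.

Echenique, F. and Komunjer, I. (2009). Testing models with multiple equilibria by quantile methods. *Econometrica*, 77.

Goldsmith-Pinkham, P., Hull, P. and Kolesár, M. (2024). Contamination bias in linear regressions. *American Economic Review*, 114.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Johnson, C. R. and Smith, R. L. (2011). Inverse M-matrices, II. *Linear Algebra and its Applications*, 435.

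Juodis, A., Kapetanios, G. and Sarafidis, V. (2026). Estimation and inference for latent dual networks using high-dimensional IV screening. arXiv:2607.13862.

Manresa, E. (2016). Estimating the structure of social interactions using panel data. Manuscript.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies*, 85.

Milgrom, P. and Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58.

Sävje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics*, 49.

Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms. *Fields Institute Communications*, 26.

## Appendix A: Proofs

Write $\rho=\rho_1$ and $\gamma=|\rho_2|$, and set $\operatorname{sgn}(0)=1$. The vector $x^{(j)}$ is $x$ with coordinate $j$ replaced by zero. Constants $C$ may change between occurrences but never depend on $N$ or $T$.

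### A.1 Auxiliary lemmas

**Lemma A.1.** *Let Assumption 2 hold.*

*(a) The absolute row and column sums of $\Pi$ are at most $K^2$, and $\|\operatorname{Var}(y_t)\|\le2K^4$.*

*(b) For every $i$, $u>0$ and integer $r\ge1$, $\sum_j|\Pi_{i,j}|\mathbf 1\{|\Pi_{i,j}|\le u\}\le ud^r+K^2\tau^r$.*

*(c) For every nonempty index set $J$, $\|(G_{JJ})^{-1}\|_\infty\le2$. Also $G_{j,j}\ge1/2$ for all $j$. If $A\ge0$ and $i\notin J$, then $\Pi_{iJ}(\Pi_{JJ})^{-1}\ge0$.*

*Proof.* Since $|G|\le(I-|A|)^{-1}$, the absolute row and column sums of $G$ are at most $K$. Hence $\|G\|\le K$, and (a) follows.

Each row of $\sum_{k<r}A^k$ has at most $d^r$ nonzero entries. The rest of the series has absolute row sums at most $K\tau^r$. This gives (b).

For (c), let $U=J^c$ and $Z=(I-A_{UU})^{-1}A_{UJ}$. The identity $Z=A_{UJ}+A_{UU}Z$ gives $\|Z\|_\infty\le\tau\max\{1,\|Z\|_\infty\}$, so $\|Z\|_\infty\le\tau$. Block inversion yields

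$$
G_{UJ}=ZG_{JJ},\qquad (G_{JJ})^{-1}=I-(A_{JJ}+A_{JU}Z).
$$

Here $\|A_{JJ}+A_{JU}Z\|_\infty\le\tau$, which proves the first two claims. Finally, $\Pi_{UJ}(\Pi_{JJ})^{-1}=Z$, which is non-negative if $A\ge0$. ∎

The next calculation is related to the variance bounds under unknown interference of Sävje, Aronow and Hudgens (2021).

**Lemma A.2.** *Let $x$ have independent, centred coordinates with unit variance. Suppose that $g_j(x)$ does not depend on $x_j$, that $|g_j|\le b$, and that changing $x_l$ changes each $g_j$ by at most $c_l$. Then $\sum_jx_jg_j(x)$ has mean zero and second moment at most $Nb^2+(\sum_lc_l)^2$.*

*Proof.* Each summand has mean zero and second moment at most $b^2$. For $j\ne l$,

$$
\mathrm E[x_jx_lg_jg_l]=\mathrm E\big[x_jx_l\{g_j(x)-g_j(x^{(l)})\}\{g_l(x)-g_l(x^{(j)})\}\big].
$$

Indeed, in each added term either $x_j$ or $x_l$ is independent of the remaining factors. The right side is at most $c_jc_l$ in absolute value. Summing proves the bound. ∎

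The following lemma combines Lindeberg's replacement method, the orthogonality of degenerate U-statistics (Hoeffding, 1948), and a mixture decomposition like that of Balle et al. (2019).

**Lemma A.3.** *Let $\mu$ and $\nu$ be exchangeable laws of triples with the same two-coordinate marginal. Suppose their densities with respect to a product probability law $q^{\otimes3}$ lie in $[1/\kappa,\kappa]$, where $\kappa>1$. Draw $n$ independent triples and permute the $3n$ coordinates uniformly at random. The resulting laws under $\mu$ and $\nu$ have total variation distance at most $\kappa^{5/2}n^{-1/2}$.*

*Proof.* Replace $\mu$ by $\nu$ one triple at a time, and consider one replacement. Each of the other triples can be drawn from $q^{\otimes3}$ with probability $1/\kappa$, and otherwise from a residual law. Condition on these choices and on the residual draws. The number $M$ of triples drawn from $q^{\otimes3}$ is binomial with parameters $n-1$ and $1/\kappa$.

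Before the final permutation, we may permute these $3M$ coordinates together with the three being replaced. The difference of the two laws then has density

$$
\binom{3M+3}{3}^{-1}\sum_{i<j<l}\varphi(v_i,v_j,v_l),\qquad\varphi=\frac{d(\mu-\nu)}{dq^{\otimes3}},
$$

with respect to $q^{\otimes(3M+3)}$. Equality of the marginals means that $\varphi$ integrates to zero in each argument. The summands are therefore orthogonal. Since $|\varphi|\le\kappa$, the density has $L^2$ norm, and hence $L^1$ norm, at most $\kappa(M+1)^{-3/2}$.

The binomial formula gives $\mathrm E[\{(M+1)(M+2)\}^{-1}]\le(\kappa/n)^2$. Thus $\mathrm E(M+1)^{-2}\le2(\kappa/n)^2$, and Jensen's inequality gives $\mathrm E(M+1)^{-3/2}\le2(\kappa/n)^{3/2}$. One replacement changes the law by at most $\kappa^{5/2}n^{-3/2}$ in total variation, and there are $n$ replacements. ∎

**Lemma A.4.** *Let $0<\gamma\le\rho^2$ and $\rho+\gamma<1$. Then $(I-\rho P+\gamma P^2)^{-1}$ is a positive multiple of $H=I+\theta_1P+\theta_2P^2$, where $0\le\theta_2<\theta_1<1$. Moreover, $a=\theta_2/\theta_1$ and $b=\theta_1-a$ satisfy*

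$$
b>0,\qquad 2ab<3(1-a)(1-\theta_1). \tag{A.1}
$$

*Proof.* Put $k_0=1+\rho\gamma$, $k_1=\rho+\gamma^2$ and $k_2=\rho^2-\gamma$. Let $\sigma=k_0+k_1+k_2$ and $\omega=1-\rho+\gamma$. Direct multiplication gives

$$
(I-\rho P+\gamma P^2)(k_0I+k_1P+k_2P^2)=\omega\sigma I,
$$

$$
k_0-k_1=(1-\gamma)\omega,\qquad k_1-k_2=(\rho+\gamma)\omega,\qquad k_1^2-k_0k_2=\gamma\omega\sigma.
$$

With $\theta_l=k_l/k_0$, these identities prove everything except the last inequality. They also show that it is equivalent to

$$
2\gamma a\sigma<3(\rho+\gamma)(1-\gamma)\omega.
$$

Since $a\le\theta_1<1$, we have $a\sigma\le k_1+2k_2\le3\rho$. The condition $\rho+\gamma<1$ gives $2\gamma<\omega$ and $(\rho+\gamma)(1-\gamma)\ge\rho$. The inequality follows. ∎

### A.2 Proofs of the Main Theorems

**Proof of Theorem 3.2.** Let $B$ have a zero diagonal and off-diagonal entries $G_{i,j}/G_{j,j}$. Put $b^\pm=B^\pm\mathbf 1$. From $G=I+AG$, for $i\ne j$,

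$$
B_{i,j}=A_{i,j}+(AB)_{i,j}\le A_{i,j}+(A^+B^++A^-B^-)_{i,j}.
$$

The last matrix is non-negative. Sum the inequality first over all $j\ne i$, and then over only those $j$ with $A_{i,j}<0$. With $v=(I+A^-)b^-$, the two results are

$$
(I-A^+)b^+\le A^+\mathbf 1-A^-\mathbf 1+v,\qquad A^-\mathbf 1\le A^+b^++v.
$$

Multiply the first by $A^+Q\ge0$ and substitute into the second:

$$
A^-\mathbf 1\le A^+Q(A^+\mathbf 1-A^-\mathbf 1+v)+v.
$$

Since $I+A^+Q=Q$ and $Q$ commutes with $A^+$, this is Eq. (5).

For a dual network, the left side of Eq. (5) is $(\gamma-\rho^2)(1-\rho)^{-1}\mathbf 1$. If $G\ge0$, the right side vanishes, so $\gamma\le\rho^2$.

For Eq. (6), we may assume $\gamma>\rho^2$. Expanding both series shows that $Q(I+A^-)\le(I-|A|)^{-1}$. Summing Eq. (5) over units and using Assumption 2 gives $N(\gamma-\rho^2)\le K\sum_ib_i^-$. By Lemma A.1(c), $\Pi_{i,j}^-=B_{i,j}^-G_{j,j}\beta_j\ge B_{i,j}^-/(2K)$. This proves Eq. (6). ∎

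**Proof of Theorem 3.3.** Put $w_{i,j}=\mathbf 1\{i\in I_j\}-|I_j|/N$, so that $-h\le w_{i,j}\le1$. For $s>m$, define

$$
V_j(x)=\sum_iw_{i,j}\{F_{2s,i}(x)-y_{i,2s-1}\},\qquad c_l=\sum_i\lambda_{2s,i,l}.
$$

At $x=x_{2s}$, we have $V_j(x)=\sum_{i\in I_j}z_{i,s}$. Hence $-\widehat D=\bar M+\bar E$, where bars denote averages over $s=m+1,\dots,2m$ of

$$
M_s=N^{-1}\sum_jx_j\chi\big(V_j(x^{(j)})\big),\qquad
E_s=N^{-1}\sum_jx_j\big\{\chi(V_j(x))-\chi(V_j(x^{(j)}))\big\}.
$$

Changing $x_l$ changes each $V_j$ by at most $c_l$. Apply Lemma A.2 conditionally on $F_{2s}$ and the past. Under Eq. (3), the $M_s$ are martingale differences with second moments at most $h^{-2}+L^2$. Therefore

$$
\mathrm E\bar M^2\le(h^{-2}+L^2)/m. \tag{A.2}
$$

*Part (i).* Monotonicity and $w_{i,j}\ge-h$ imply

$$
\operatorname{sgn}(x_j)\{V_j(x)-V_j(x^{(j)})\}\ge-hc_j.
$$

The same bound holds after applying $\chi$, which is non-decreasing and 1-Lipschitz. Thus $E_s\ge-RLh$, and $\widehat D\le RLh-\bar M$. Eq. (A.2) and Chebyshev's inequality prove the claim.

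*Part (ii).* Eq. (A.2) holds with $L'$ in place of $L$, so $\mathrm E|\bar M|\le Ch$. Also $|E_s|\le RL'$. The representation

$$
\Pi_{i,j}=\mathrm E\big[x_j\{F_{t,i}(x)-F_{t,i}(x^{(j)})\}\big]
$$

gives $\sum_i|\Pi_{i,j}|\le L'$. The claim is therefore immediate if $h$ is bounded away from zero, and we may assume $h\le1/2$ and $2L'h\le1$.

Consider first the selection step. Demeaning biases $\widehat\Pi_{i,j}$ by at most $L'/N$, and its variance is at most $C/m$. Since $N\ge m=h^{-4}$,

$$
\Pr(|\widehat\Pi_{i,j}-\Pi_{i,j}|>h)\le Ch^2.
$$

For each $j$, the expected number of $i$ with $|\widehat\Pi_{i,j}|>2h$ is at most $L'/h+CNh^2\le CNh^2$. With probability at least $1-Ch$, this number is at most $\lfloor hN\rfloor$. On that event, $I_j$ contains every $i$ with $\widehat\Pi_{i,j}<-2h$ and no $i$ with $\widehat\Pi_{i,j}>2h$.

Call $(i,j)$ misclassified if $\Pi_{i,j}<0$ and $i\notin I_j$, or if $\Pi_{i,j}>0$ and $i\in I_j$. A pair with $|\Pi_{i,j}|>3h$ is misclassified with probability at most $Ch$. Put $\Delta=N^{-1}\sum_{i,j}w_{i,j}\Pi_{i,j}$. Then

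$$
|\Delta+D|\le L'h+N^{-1}\sum_{(i,j)\text{ misclassified}}|\Pi_{i,j}|,
$$

so $\mathrm E|\Delta+D|$ is bounded by the right side of Eq. (7).

It remains to compare $\bar E$ with $\Delta$. Condition on the first $2m$ periods, and let $E_s^\circ$ be $E_s$ without truncation. The $E_s^\circ$ are independent, bounded by $RL'$, and have mean $\Delta$. Hence $\mathrm E|\bar E^\circ-\Delta|\le C/\sqrt m$.

The $j$th summands of $E_s$ and $E_s^\circ$ are bounded by $RL'$ and agree unless $|V_j(x)|>\sqrt N/h-L'$. Since $\mathrm EV_j(x)^2\le2L'N$, this event has probability at most $Ch^2$. Thus $\mathrm E|E_s-E_s^\circ|\le Ch^2$. Combining the bounds proves Eq. (7). ∎

**Proof of Theorem 3.4.** Make the following construction independently in each period, and suppress $t$.

The first step is the shift coupling of uniform laws described by Wilson (2000). Let the $\xi_i$ be independent and uniform on $[-R,R]$, and put $s_i=\operatorname{sgn}(x_i-\xi_i)$. The map $\xi_i\mapsto\xi_i+Rs_i$ translates $[-R,x_i]$ onto $[0,x_i+R]$ and $(x_i,R]$ onto $(x_i-R,0]$. Given $x$, the vector $\xi+Rs$ therefore has the law of $x+e$. Consequently,

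$$
y=u+R\,\Pi s,\qquad u=G(\eta+\varepsilon')+\Pi\xi, \tag{A.3}
$$

has the required joint law with $x$. The pair $(\xi,u)$ is independent of $x$, and $s_i$ is non-decreasing in $x_i$. If $x_i=\pm1$, use Eq. (A.3) with $R=1$, $s=x$ and $u=G(\eta+\varepsilon)$.

After translating and rescaling actions, it suffices to construct a game with own shifters $s_i$ whose unique equilibrium is a positive multiple of $\Pi s$.

*Part (i).* Take

$$
y_i=\Pi_{i,i}s_i+\sum_{j\ne i}\Pi_{i,j}\operatorname{sgn}(y_j).
$$

Diagonal dominance forces $\operatorname{sgn}(y_i)=s_i$ at every solution. It also shows that $\Pi s$ is a solution, which is therefore unique.

*Part (ii).* Use the notation of Lemma A.4. Within each triangle, take

$$
y_i=s_i+\phi(y_{i+1}-\theta_2s_i),\qquad\phi(v)=av+b\operatorname{sgn}(v).
$$

This response is non-decreasing in $y_{i+1}$. Raising $s_i$ from $-1$ to $1$ raises it by at least $2-2a\theta_2-2b\ge2-2\theta_1>0$. The vector $Hs$ is an equilibrium, because

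$$
(Hs)_{i+1}-\theta_2s_i=s_{i+1}+\theta_1s_{i+2},\qquad
\phi(s_{i+1}+\theta_1s_{i+2})=\theta_1s_{i+1}+\theta_2s_{i+2}.
$$

Let $y$ be any equilibrium. Put $\delta=y-Hs$ and $r_i=\operatorname{sgn}(y_i-\theta_2s_{i-1})-s_i\in\{0,-2s_i\}$. Then $\delta_i=a\delta_{i+1}+br_{i+1}$, so

$$
\delta_i=\frac{b(r_{i+1}+ar_{i+2}+a^2r_i)}{1-a^3},\qquad|\delta_i|\le\frac{2b}{1-a}\le2\theta_1.
$$

Suppose $r_i\ne0$. Since $y_i-\theta_2s_{i-1}=s_i+\theta_1s_{i+1}+\delta_i$, we must have

$$
-s_i\delta_i\ge1+\theta_1s_is_{i+1}.
$$

As $2\theta_1<1+\theta_1$, this forces $s_{i+1}=-s_i$, and so $-s_ir_{i+1}\le0$. If $r_{i+2}\ne0$, the same argument at $i+2$ gives $s_{i+2}=-s_i$. Thus $-s_ir_{i+2}\le0$ in every case. Using $1+a+a^2\ge3a$, we obtain

$$
1-\theta_1\le-s_i\delta_i\le\frac{2ba^2}{1-a^3}\le\frac{2ab}{3(1-a)}.
$$

This contradicts Eq. (A.1). Hence $r=0$ and $y=Hs$. ∎

**Proof of Theorem 3.1.** Choose $K_0$ so that the three block-diagonal models constructed below satisfy Assumption 2 when $\gamma\le\rho^2$. In every case also require $\rho+\gamma\le1-1/K_0$.

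*Bounded panel above the boundary.* By Eq. (6), $D\ge D_0:=(\gamma-\rho^2)/(2K^2)>0$ throughout $\mathcal D$. Theorem 3.3(ii) and Lemma A.1 give, for every $r\ge1$,

$$
\mathrm E|\widehat D-D|\le Ch+3hd^r+K^2\tau^r.
$$

The critical value of Algorithm 1 is at most $Ch$. Choose $r$, and then $m$, so that the displayed bound is at most $pD_0/2$ and the critical value is below $D_0/2$. Neither choice depends on $N$. For $N\ge m$ and $T=4m$, Markov's inequality gives power at least $1-p$. Theorem 3.3(i) controls size.

*Impossibility on and below the boundary.* Take the triangle network with unit slopes and independent errors uniform on $[-R,R]$. Theorem 3.4(ii) gives an equivalent game with non-decreasing responses and a unique equilibrium. By Eq. (A.3) and $\Pi\ge0$, its reduced form is non-decreasing, with $\lambda_{t,i,j}\le2R\Pi_{i,j}$. It therefore belongs to $\mathcal R$. Every test has the same rejection probability under both models, for every $T$.

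*Upper bound against linear networks.* The variables $(y_{i,2s}-y_{i,2s-1})x_{j,2s}$ are independent over $s$, with mean $\Pi_{i,j}$ and bounded variance. Fix $u>0$, and average them in groups of a fixed size large enough that each average is within $u$ of $\Pi_{i,j}$ with probability at least $3/4$. Let $\widetilde\Pi_{i,j}$ be the median of $C\log N$ such averages. A binomial tail bound and a union bound show that all entries are within $u$ of their targets with probability at least $1-p$.

Reject if, for some $i$ and some $J\not\ni i$ with $|J|\le d$, an entry of $\widetilde\Pi_{iJ}(\widetilde\Pi_{JJ})^{-1}$ is below $-\gamma/(2d)$. By Lemma A.1, $\|(\Pi_{JJ})^{-1}\|_\infty\le2K$. For a small enough constant $u$, on the preceding event all these vectors exist and are entrywise within $\gamma/(3d)$ of their population values.

Under $\mathcal R_{\rm lin}$, the population values are non-negative. Under $\mathcal D$, let $J$ be the support of row $i$. Then $\Pi_{iJ}=A_{iJ}\Pi_{JJ}$, and some entry of $A_{iJ}$ is at most $-\gamma/d$. Hence $T^*(\mathcal R_{\rm lin})\le C\log N$.

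*Lower bound against linear networks.* Compare blocks with reduced forms

$$
H=\begin{pmatrix}1&\theta_1&\theta_2\\\theta_2&1&\theta_1\\\theta_1&\theta_2&1\end{pmatrix},\qquad
H_0=\begin{pmatrix}1&\theta_1&\theta_1\\\theta_2&1&\theta_1\\\theta_2&\theta_2&1\end{pmatrix}.
$$

By Lemma A.4, $H$ arises from the triangle network with a positive common slope. For $H_0$, put

$$
A_0=\frac1{1-\theta_1\theta_2}\begin{pmatrix}0&\theta_1(1-\theta_2)&\theta_1(1-\theta_1)\\\theta_2(1-\theta_1)&0&\theta_1(1-\theta_2)\\\theta_2(1-\theta_2)&\theta_2(1-\theta_1)&0\end{pmatrix}.
$$

This matrix is non-negative. Its row sums fall short of one by $(1-\theta_1)^2$, $(1-\theta_1)(1-\theta_2)$ and $(1-\theta_2)^2$, each divided by $1-\theta_1\theta_2$. Multiplication shows that $(I-A_0)H_0$ is diagonal. Its diagonal is positive because the entries of $H_0$ lie in $[0,1]$. Thus $H_0$ arises from a non-negative network with positive slopes.

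We next choose errors that make pairs of units look alike in the two models. Let $Z$ denote either $H$ or $H_0$. For a pair $\{i,j\}$ with third unit $l$, the shifter $x_l$ loads on $(y_i,y_j)$ with one of the four patterns in $\{\theta_1,\theta_2\}^2$. For each pair, introduce three independent unobserved copies of a shifter, which load on that pair alone with the other three patterns.

Let $y$ be the sum of $Zx$, these nine shocks, and independent standard Laplace noise in each coordinate. Repeat this independently across blocks and periods. The implied structural errors are centred and independent of the shifters, and have bounded block-diagonal covariance. The two models belong to $\mathcal D$ and $\mathcal R_{\rm lin}$, respectively.

Consider the law of $(x_i,y_i,x_j,y_j)$. Apart from $x_i$ and $x_j$, the two outcomes share four independent shocks, one with each loading pattern. Unit $i$ also receives the three shocks of the pair $\{i,l\}$. Their loadings on $y_i$ are $\theta_1,\theta_1,\theta_2,\theta_2$ with one copy of $Z_{i,j}$ removed. The analogous shocks of unit $j$ are independent of these.

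The law of the pair therefore depends only on $(Z_{i,j},Z_{j,i})$. In both models, this equals $(\theta_1,\theta_2)$ or its reversal for every pair. Let $\mu$ and $\nu$ be the laws of the three $T$-period histories in a block, listed in random order. They are exchangeable and have the same two-coordinate marginal.

Finally, each outcome is a Laplace variable shifted by at most $9R$. Let $q$ be the law of a $T$-period history in which the outcome is pure Laplace noise, independent of the shifter. The densities of $\mu$ and $\nu$ with respect to $q^{\otimes3}$ then lie between $e^{-27RT}$ and $e^{27RT}$.

Both hypothesis classes are invariant to relabelling the units. Lemma A.3 gives mixtures over $\mathcal D$ and $\mathcal R_{\rm lin}$ whose total variation distance is at most $e^{68RT}\sqrt{3/N}$. This tends to zero uniformly over $T\le(\log N)/(140R)$. For such $T$ and large $N$, the two worst-case error probabilities of any test sum to more than $2p$. Hence $T^*(\mathcal R_{\rm lin})\ge c\log N$. ∎
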